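# The Price of Second Order Calibration: Posterior Variances versus Posterior Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order calibration uses empirical Bayes to give each of many items a posterior mean and a posterior variance. Its theory covers Poisson noise and continuous natural exponential families, and it was expected to work for much more general known noise.

We find how far this expectation holds for a bounded parameter with an arbitrary prior and any known dominated noise family. Let $\alpha$ and $\beta$ be the exponents of the minimax mean squared errors for posterior means and posterior variances, capped at the parametric value $1$. We prove that $\alpha^2\le\beta\le\min(2\alpha,1)$, and that every such pair occurs. In particular, variances can be polynomially harder than means. This already happens for binomial clicks with suitably distributed numbers of impressions, where the $k$th posterior cumulant has exponent exactly $\alpha^k$. We also prove that posterior variances can be estimated consistently, uniformly over priors, if and only if posterior means can.

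## 1. Introduction

Consider many items, each with an unknown parameter $\theta$, a noisy response $y\sim f_\theta$, and a score $t$ from some regression method. Muralidharan and Najmi (2015) bin the items by $t$, treat the parameters in a bin as draws from an unknown prior, and use the responses to estimate $\mathrm E(\theta\mid t,y)$ and $\mathrm{Var}(\theta\mid t,y)$. They call this *second order calibration*. In their main application, $\theta$ is the click through rate of an ad.

Their Theorem 1 bounds the errors in both quantities by the error in the fitted marginal density of $y$, plus a regularization term. It rests on the formulas of Robbins and Tweedie, so it needs Poisson noise or a continuous natural exponential family. They expect the method to work for fairly general known noise, but give no theory for that case.

Some noise families say nothing about $\theta$, so no rate can hold for all of them. The useful question is relative. If the noise lets us learn point estimates at a given rate, how fast can we learn their accuracy?

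We answer this for bounded parameters. Write the best worst-case mean squared errors with $n$ items as roughly $n^{-\alpha}$ for posterior means and $n^{-\beta}$ for posterior variances (Section 3 gives the definition). As the noise ranges over all dominated families, the pairs that occur are exactly those in $[0,1]^2$ with

$$\alpha^2\le\beta\le\min(2\alpha,1).$$

#### Variances from Means

Any estimator of posterior means can be turned into an estimator of posterior variances. We run it once, use its output to thin a fresh sample, and run it again on what remains. This needs no formula for the posterior, and gives $\beta\ge\alpha^2$. So the expectation of Muralidharan and Najmi is right in one strong sense: nearly parametric rates for means always imply nearly parametric rates for variances.

#### The Square Is Unavoidable

No method does better in general. The example is close to the original application: clicks are binomial, and large numbers of impressions are very rare. For instance, the exponents for the posterior mean, variance and third cumulant can be $1/2$, $1/4$ and $1/8$.

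#### Means from Variances

Variances can also be easier. If $\theta$ is known to lie in an interval of width $w$, the squared errors are at most $w^2$ for the mean and $w^4$ for the variance. This effect can make $\beta=2\alpha$. Our hardest result is that no noise family makes the gap larger. In particular, none lets us learn the variances consistently while hiding the means.

#### Caveats and Limitations

Our results concern the worst case over all priors on a bounded interval, with independent items and a common prior within a bin. They describe the best possible estimators, and we do not claim that maximum marginal likelihood attains these rates. Our sharpness claims concern exponents, so they ignore factors of $n^{o(1)}$. The impression distributions in our examples are chosen to be extreme.

Section 2 reviews earlier work, and Section 3 gives the thinning method. Section 4 states the general theorems, and Section 5 gives the examples. All proofs are in Appendix A.

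## 2. Related work

### 2.1 Calibration

Recent work on higher order calibration studies classifiers that report their own uncertainty. Ahdritz et al. (2024) use several labels per item to calibrate these reports. Ciosek et al. (2026) find, up to logarithms, the minimax rate for estimating a second order calibration error of perturbed scores. These papers fix the label noise, while we compare two estimation problems across all noise families.

### 2.2 Empirical Bayes

Sharp rates are known for particular families. For bounded priors, the posterior mean has minimax error of order $n^{-1}(\log n/\log\log n)^2$ under both Poisson and normal noise (Polyanskiy and Wu, 2021; Chen and Wu, 2026).

The closest work is by Kang, Polyanskiy and Teh (2026). For the same two models, they show that the $k$th posterior moment has minimax error of order $n^{-1}(\log n/\log\log n)^{k+1}$. Each extra moment thus costs a logarithmic factor. Their bounds are finer than ours in those models. We show that the cost can be polynomial for other noise, find its largest possible exponent, and prove a converse.

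Robbins (1956) observed that binomial data with a fixed number of trials do not identify the posterior mean. Our examples build on this observation and on the moment matching used for binomial mixtures by Tian, Kong and Valiant (2017). Lee and Kennedy (2026) use Legendre expansions to estimate the mixing density when the number of trials varies.

Our converse contrasts with a result of Kong and Valiant (2018). They show that in high dimensional regression, the overall accuracy of the best linear predictor can be estimated from far less data than the predictor itself.

### 2.3 Why not fit the marginal?

The usual argument estimates the marginal density and then shows that posterior moments depend stably on it. For general noise, even the first step can fail. Suppose $y$ reveals $\theta$ exactly whenever $\theta\in\{1,1/2,1/3,\dots\}$. No estimator learns the marginal in total variation uniformly over priors, yet the posteriors at these outcomes are trivial. We therefore work with the estimators directly.

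## 3. The Thinning Method

We work within one bin and drop $t$ from the notation. The parameters are drawn independently from an unknown prior $G$ on $[0,1]$. The noise densities $f_\theta(y)$ are known, jointly measurable, and taken with respect to a $\sigma$-finite measure $dy$. Random offsets, such as numbers of impressions, are included in $y$.

Let $f_G=\int f_\theta\,dG$. Write $m_G(y)$, $v_G(y)$ and $\kappa_{k,G}(y)$ for the posterior mean, variance and $k$th cumulant. Following Muralidharan and Najmi, we use the norm $\|h\|_G^2=\int h^2f_G\,dy$. Define

$$R_k(n)=\inf_{\hat\kappa}\sup_G\mathrm E\|\hat\kappa-\kappa_{k,G}\|_G^2,\qquad \alpha_k=\sup\{a\in[0,1]:R_k(n)=O(n^{-a})\},$$

where the function $\hat\kappa$ is fitted to $n\ge0$ independent draws from $f_G$. Thus $R_1$ is the usual minimax empirical Bayes regret. We write $\alpha=\alpha_1$ and $\beta=\alpha_2$.

### 3.1 In a Nutshell

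Let $h_j(y)=\mathrm E\big((1+\theta)^j\mid y\big)$. Start with $\hat h_0=1$, and repeat these steps for $j=0,\dots,k-1$:

1. Take $nL$ fresh items, and keep each with probability $\hat h_j(y)/2^j$.
2. Form $L$ disjoint batches of $n_j$ kept items. If there are too few items, stop and report $0$.
3. Run a minimax estimator of the posterior mean on each batch. Let $\hat m_j$ be the pointwise median of the results.
4. Set $\hat h_{j+1}=\hat h_j(1+\hat m_j)$.

Finally, convert moments to cumulants. The variance estimate, for example, is $\hat h_2-\hat h_1^2$.

### 3.2 Why thinning works

Let $G^{(j)}$ be the prior proportional to $(1+\theta)^j\,dG$. Bayes' rule gives the standard size-biasing identities

$$f_{G^{(j)}}=\frac{h_jf_G}{\int h_jf_G},\qquad h_{j+1}=h_j\,(1+m_{G^{(j)}}).\tag{1}$$

So thinning with the true $h_j$ would produce a sample from the same noise model under a new prior. The posterior mean for that prior gives the next moment.

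### 3.3 Choosing the batch sizes

If $\hat h_j$ has squared error $r$, the thinned sample passes for an exact one only up to about $1/r$ items. A black box estimator has no guarantee beyond that point, so we take $n_j$ of order $1/r$. An error of $n^{-\alpha}$ at the first stage leaves batches of about $n^\alpha$ items for the second, and hence an error of about $n^{-\alpha^2}$.

## 4. Theoretical Results

**Theorem 1.** *Consider any noise family as in Section 3, with priors on $[0,1]$.*

*(a) $R_1(n)\to0$ if and only if $R_2(n)\to0$.*

*(b) $\alpha^2\le\beta\le\min(2\alpha,1)$.*

*Conversely, every pair in $[0,1]^2$ that satisfies (b) is the pair of exponents of some noise family with countably many outcomes.*

Parts (a) and (b) follow from two finite sample inequalities whose constants do not depend on the noise. The first is the guarantee for thinning.

**Theorem 2.** *For each $k\ge1$ there are constants $c,C>0$, depending only on $k$, with the following property. For integers $n,L\ge1$, set $r_0=1/n$ and $r_{j+1}=r_j+R_1(\lfloor c/r_j\rfloor)$. Then*

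$$R_k(knL)\le C\big(r_k+e^{-cL}\big).$$

*In particular, if $R_1(n)=O(n^{-a})$ with $0<a\le1$, then $R_k(n)=O\big((\log n/n)^{a^k}\big)$. Hence $\alpha_k\ge\alpha^k$.*

The second is a lower bound on the difficulty of posterior variances.

**Theorem 3.** *There is a universal constant $C$ such that, for all integers $2\le T\le n$,*

$$R_1(2n)\le C\Big(\frac1T+\sqrt{R_2(T)}+(\log T)^2\sqrt{R_2(n)}\Big).$$

The idea is to mix the real data with data simulated from a known prior. The posterior variance of the mixture contains the squared difference between the two posterior means.

The difficulty is that this term is only visible at outcomes where the two marginal densities are comparable, and a known prior need not have that property. We could give the real data a very small weight, but then the variance estimator could afford to ignore it. We avoid this by hiding the true prior among many exchangeable decoys. By symmetry, the estimator must be as accurate on the true component as on the whole mixture.

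## 5. Results on Click Models

### 5.1 Binomial clicks

Each item gets $N$ impressions, where $N$ is independent of $\theta$, and $z\sim\mathrm{Binomial}(N,\theta)$ clicks. We observe $y=(N,z)$. Let $\tau_j=\mathrm P(N\ge j)$. If every $\tau_j$ is positive, the marginal determines all moments of $G$, so the prior is identifiable.

**Theorem 4.** *If $\tau_j>0$ for all $j$ and $\tau_j^{1/j}\to0$, then for every $k\ge1$,*

$$\alpha_k=\liminf_{j\to\infty}\frac{\log\tau_j}{\log\tau_{j+k}}.$$

*In particular, for $0<\gamma<1$, the choice $\tau_j=\exp(1-\gamma^{-j})$ gives $\alpha_k=\gamma^k$ for all $k$.*

So one model shows that the exponent in Theorem 2 is sharp for all cumulants at once. For an item with $j$ impressions, the $k$th posterior cumulant depends on moment $j+k$ of the prior. Only items with at least $j+k$ impressions measure that moment, and they are much rarer. The lower bounds in this model hold along a sequence of sample sizes.

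The same example limits what a good marginal fit can promise. The proof gives pairs of priors whose marginals are within $\varepsilon=\tau_{j+2}$ in total variation, but whose posterior variances differ by at least $\varepsilon^{\gamma^2+o(1)}$ in mean square. Here $\gamma$ can be as small as we like.

### 5.2 Clicks on many scales

To get the other pairs of exponents, divide $[0,1)$ into intervals $I_1,I_2,\dots$ of widths $w_i$, and let $\theta=1$ be observed exactly. For $\theta\in I_i$, put $u=(\theta-\inf I_i)/w_i$. We observe $(i,N,z)$, where

$$\mathrm P(N\ge j\mid\theta)=\tau_{ij}>0,\qquad z\mid N,\theta\sim\mathrm{Binomial}(N,u).$$

Narrow intervals make variances easier than means, while two consecutive large drops in $\tau_{ij}$ make them harder. Appendix A.6 uses these effects to reach every allowed pair with $\alpha<1$. In those examples, $R_1(n)=n^{-\alpha+o(1)}$ and $R_2(n)=n^{-\beta+o(1)}$ as $n\to\infty$ through all integers.

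## 6. Summary

For a bounded parameter and known dominated noise, posterior variances are uniformly learnable exactly when posterior means are. The exponent for variances is at least the square of the exponent for means, and at most twice that exponent. Every value in this range, up to $1$, occurs. The matching exponents in the Poisson and normal models therefore do not extend to general noise, or even to all binomial click models.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line.

### A.1 Minimax estimators

**Lemma 1.** *The infimum defining $R_k(n)$ is attained by an estimator with values in the range of the $k$th cumulant, and randomization does not lower it. Also, $R_k(n)$ is the supremum of the Bayes risks over finitely supported distributions $\Pi$ on priors.*

*Proof.* Averaging over any randomization and clipping to the range cannot increase the risk. The remaining estimators, viewed as functions $\phi(y_1,\dots,y_n,y)$, form a convex weak\* compact subset of $L^\infty$. If $p$ is the joint density of the $n+1$ responses, the risk at $G$ is

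$$\sup_{\psi\text{ bounded}}\int\big(2\psi(\phi-\kappa_{k,G})-\psi^2\big)\,p.$$

This is convex and weak\* lower semicontinuous in $\phi$.

Fan's (1953) minimax theorem gives $\min_\phi\sup_\Pi=\sup_\Pi\min_\phi$ when $\phi$ ranges over a compact Hausdorff convex set, $\Pi$ ranges over a convex set, and the payoff is convex and lower semicontinuous in $\phi$ and concave in $\Pi$. Apply it to the risk averaged over $\Pi$. ∎

### A.2 Proof of Theorem 2

Run the method with $n_j=\lfloor c/r_j\rfloor\le cn$. Set $K_0=0$ and $K_{j+1}=8K_j+2^{3k+7}$, and choose $c$ small enough in terms of $k$ and $K_k$. Note that $1\le h_j,\hat h_j\le2^j$.

Condition on the stages before $j$, and suppose that

$$\|\hat h_j-h_j\|_G^2\le K_jr_j.\tag{2}$$

This is true for $j=0$. We show that it holds for $j+1$ except with probability $2e^{-cL}$.

The kept items are an initial segment of an independent sequence with density proportional to $\hat h_jf_G$. Each item is kept with probability at least $2^{-k}$. By Hoeffding's inequality, the segment contains $n_jL$ items except with probability $e^{-cL}$.

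Let $U=\hat h_j/h_j\ge2^{-k}$. By (1), the $\chi^2$ divergence of the thinned density from $f_{G^{(j)}}$ is

$$\frac{\mathrm{Var}\,U}{(\mathrm EU)^2}\le4^k\,\mathrm E(U-1)^2\le4^kK_jr_j,$$

where the moments are taken under $f_{G^{(j)}}$. This also bounds the Kullback–Leibler divergence. By Pinsker's inequality, a batch of $n_j$ terms of the sequence is within $1/16$ in total variation of a sample from $f_{G^{(j)}}$.

Call a batch accurate if its estimate of $m_{G^{(j)}}$ has squared $\|\cdot\|_{G^{(j)}}$ error at most $16R_1(n_j)$. By Markov's inequality, each batch is accurate with probability at least $7/8$. The batches are independent, so at least $3L/4$ are accurate except with probability $e^{-L/32}$.

We now use the standard median trick. At each $y$, at least $L/2$ estimates are as far from the truth as their median, and at least $L/4$ of these come from accurate batches. Summing squared errors over the accurate batches and integrating gives

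$$\|\hat m_j-m_{G^{(j)}}\|_{G^{(j)}}^2\le64R_1(n_j).$$

Since $f_G\le2^kf_{G^{(j)}}$ and

$$|\hat h_{j+1}-h_{j+1}|\le2|\hat h_j-h_j|+2^k|\hat m_j-m_{G^{(j)}}|,$$

we get (2) for $j+1$.

The $k$th cumulant is a fixed polynomial in $h_1,\dots,h_k$, which is bounded and Lipschitz on $[1,2^k]^k$. A union bound over the stages proves the inequality. If $R_1(n)=O(n^{-a})$, induction gives $r_j=O(n^{-a^j})$. Taking $L=\lceil c^{-1}\log n\rceil$ and using that $R_k$ is nonincreasing gives the stated rate. ∎

### A.3 Two lemmas on mixtures

The mean and variance of a finite nonzero measure are those of its normalization. For a finite measure $H$ on $[0,1]$, let $H_y(d\theta)=f_\theta(y)H(d\theta)$. This measure has mass $f_H(y)$, mean $m_H(y)$ and variance $v_H(y)$. Constants in A.3 and A.4 are universal.

**Lemma 2.** *Let $X,X',S$ be measures on $[0,1]$ with positive finite masses $f,f',F$ and means $m,m',M$. Let $v$ be the variance of $X$. Suppose that $f/2\le F\le15f$ and*

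$$|\mathrm{Var}(\lambda X+S)-\mathrm{Var}(\lambda X'+S)|\le\Delta\qquad\text{for }\lambda=1,\dots,5.$$

*(a) If $f'/f\notin[1/2,2]$, then $(m-M)^2\le C\Delta$.*

*(b) If $f'/f\in[1/2,2]$, then $|\int g\,dS|\le Cf\Delta$, where*

$$g(\theta)=\frac f{f'}\big[(\theta-m')^2-v\big]-\big[(\theta-m)^2-v\big].$$

*Proof.* Rescale the measures so that $f=1$, and write $r=f'$. Put

$$a=(m-M)^2,\quad a'=(m'-M)^2,\quad w=\mathrm{Var}(S)-v,\quad b=\mathrm{Var}(X')-v.$$

The formula for the variance of a mixture gives

$$\begin{aligned}Q(\lambda)&:=(\lambda+F)^2[\mathrm{Var}(\lambda X+S)-v]=\lambda F(w+a)+F^2w,\\ \tilde Q(\lambda)&:=(\lambda r+F)^2[\mathrm{Var}(\lambda X'+S)-v]=\lambda^2r^2b+\lambda rF(b+w+a')+F^2w.\end{aligned}$$

The polynomial $P(\lambda)=Q(\lambda)(\lambda r+F)^2-\tilde Q(\lambda)(\lambda+F)^2$ has degree at most four. Its absolute value is at most $C\Delta(1+r)^2$ at five fixed points. By interpolation, its coefficients satisfy a bound of the same form.

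Part (a) follows because $P(-F)=-F^4a(1-r)^2$ and $(1+r)/|1-r|\le3$.

For (b), the coefficient of $\lambda^4$ is $-r^2b$, so $|b|\le C\Delta$. Also $\int g\,dS=F[(w+a')/r-(w+a)]$, so the coefficient of $\lambda^3$ is

$$-r^2\int g\,dS-bF(2r^2+r).$$

The claim follows. ∎

Now fix a finitely supported $\Pi$. Draw $G\sim\Pi$, then a sample $D$ of size $n$ from $f_G$, and one more response $y$. Draw $G'$ from the posterior of $G$ given $(D,y)$, conditionally independently of $G$. Swapping $G$ and $G'$ preserves the joint law. Put $\delta=\sqrt{R_2(n)}$.

For an integer $J\ge1$, define the decoys

$$B=\sum_{i=2}^J\lambda_iG_i.$$

Here $G_i\sim\Pi$, the $\lambda_i$ are uniform on $\{1,\dots,5\}$, and all are independent of each other and of $(G,G',D,y)$. For a finite measure $Z$, let

$$\Delta(Z)=\max_{\lambda=1,\dots,5}\big|v_{\lambda G+B+Z}(y)-v_{\lambda G'+B+Z}(y)\big|.$$

**Lemma 3.** *If $Z$ is a fixed measure of mass at most $2J$, then $\mathrm E\Delta(Z)^2\le140\delta^2$.*

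*Proof.* Put $G_1=G$, and draw one more independent uniform weight $\lambda_1$. Let $H$ be the normalization of $\lambda_1G+B+Z$, a measure whose mass is at most $7J$.

Build a sample of size $n$ from $f_H$ by choosing a component for each item. Use a new element of $D$ when the first component is chosen, and simulate otherwise. Let $\hat v$ be the minimax variance estimate from this sample. It is a function of $D$ and of randomness independent of $(G,G',D,y)$.

Given the pairs $(\lambda_i,G_i)$, the pointwise mean squared error of $\hat v$ for $v_H$ is a function $\phi_H$ that depends only on $H$. The pairs are exchangeable, so

$$\mathrm E\big(\hat v(y)-v_H(y)\big)^2=\mathrm E\int\phi_Hf_{G_1}=\frac1J\,\mathrm E\int\phi_H\sum_{i=1}^Jf_{G_i}\le7\,\mathrm E\int\phi_Hf_H\le7\delta^2.$$

Since $(G',D,y)$ has the law of $(G,D,y)$, the same $\hat v(y)$ estimates $v_{\lambda_1G'+B+Z}(y)$ with mean squared error at most $7\delta^2$. The two variances thus differ by at most $28\delta^2$ in mean square. Bounding the maximum over five values of $\lambda_1$ by the sum gives the result. ∎

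### A.4 Proof of Theorem 3

Write $f,m,v$ for $f_G(y),m_G(y),v_G(y)$, and use primes for $G'$. Let $\bar G$ be the average of $G$ under $\Pi$, and put

$$\bar f=f_{\bar G}(y),\qquad\bar m=m_{\bar G}(y),\qquad\rho=f/\bar f,\qquad\eta=1/T+\sqrt{R_2(T)}.$$

We will prove that, for every $\Pi$ and every fixed measurable function $v_0$,

$$\mathrm E(m-m')^2\le C\big(\eta+\delta\log^2T+\mathrm E|v-v_0(y)|\log T\big).\tag{3}$$

This is enough. The left side is twice the Bayes risk for posterior means with $n$ items. Given $2n$ items, apply (3) conditionally on the first $n$, with $\Pi$ replaced by its posterior and with $v_0$ the minimax variance estimate from those items. On averaging, $\mathrm E|v-v_0(y)|\le\delta$. Lemma 1 then gives the theorem.

**Step 1: Extreme density ratios.** We show that

$$\mathrm E\big[(m-\bar m)^2;\ \rho\notin[2/T,T^4/2]\big]\le C\eta.\tag{4}$$

Small ratios are rare: $\mathrm P(\rho<2/T)\le(2/T)\int f_{\bar G}=2/T$.

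For large ratios, let $H$ be the average of $G_1=G$ and $T^3-1$ further independent draws $G_i$ from $\Pi$. Except with probability at most $1/T$, the items in a sample of size $T+1$ from $f_H$ come from distinct components. In that case, after averaging over $H$, they are independent draws from $f_{\bar G}$. (This is the usual collision argument, as in Diaconis and Freedman, 1980.)

Fit the minimax variance estimator to $T$ of these items and evaluate it at the last. Its expectation is within $\sqrt{R_2(T)}$ of $\mathrm E\int v_Hf_H$. For a sample from $f_{\bar G}$, it is within $\sqrt{R_2(T)}$ of $\int v_{\bar G}f_{\bar G}$. Therefore

$$2\eta\ge\int v_{\bar G}f_{\bar G}-\mathrm E\int v_Hf_H=\mathrm E\int(m_H-m_{\bar G})^2f_H=\mathrm E\big(m_H(y)-\bar m\big)^2.$$

The first equality decomposes the risk of the rule $m_{\bar G}$ under $H$ and averages. The second uses exchangeability of the components.

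Finally, $(m_H(y)-m)^2\le\sum_{i\ge2}f_{G_i}(y)/f$. Given $(G,y)$, this has mean at most $T^3/\rho$, which is at most $2/T$ when $\rho>T^4/2$. This proves (4).

For the other steps, say that a prior $H$ has *level* $j\in\mathbb Z$ if $2^j\le f_H(y)/\bar f<2^{j+1}$. Let $\mathcal J$ contain the $O(\log T)$ levels whose ranges meet $[1/T,T^4]$. When working at level $j$, we set

$$J=\max(1,2^j),\qquad s=2^j\bar f,$$

and use the decoys $B$ for this $J$. Given $(G,G',y)$, the mass $f_B(y)$ has mean $3(J-1)\bar f\le3s$. Hence

$$\mathrm P\big(f_B(y)\le6s\mid G,G',y\big)\ge1/2.\tag{5}$$

**Step 2: Very different densities.** Let $A$ be the event that $f'/f\notin[1/2,2]$. Suppose that $A$ holds, $G$ has level $j\in\mathcal J$, and $f_B(y)\le6s$. Put $Z_\mu=\mu2^j\bar G$ for $\mu=1,2$. Lemma 2(a), applied to $G_y$, $G'_y$ and $(B+Z_\mu)_y$, gives

$$\Big|\int(\theta-m)\,d(B+Z_\mu)_y\Big|\le Cs\sqrt{\Delta(Z_\mu)}.$$

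The difference between the two integrals is $s(\bar m-m)$, so

$$(m-\bar m)^2\le C\big(\Delta(Z_1)+\Delta(Z_2)\big).$$

By (5) and Lemma 3, each level in $\mathcal J$ contributes at most $C\delta$ to $\mathrm E[(m-\bar m)^2;A]$. The other levels are covered by (4). The same bound holds for $m'$ by symmetry, and so

$$\mathrm E\big[(m-m')^2;A\big]\le C(\eta+\delta\log T).\tag{6}$$

**Step 3: Comparable densities.** By symmetry, it remains to treat $f'\le f\le2f'$. If the level of $G$ is outside $\mathcal J$, then both $f/\bar f$ and $f'/\bar f$ are outside $[2/T,T^4/2]$. By (4), this case contributes at most $C\eta$.

Fix $j\in\mathcal J$ and $d\in(0,1]$. Call a prior $H$ *typical* if it has level $j$ and $|v_H(y)-v_0(y)|\le d^2/4$. We bound the probability of

$$A_{j,d}=\{G\text{ is typical},\ f'\le f\le2f',\ m-m'\ge d\}.$$

Call $H$ a *witness* if it is typical and $m_H(y)\ge m$. On $A_{j,d}$, a witness satisfies

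$$|v_H(y)-v|\le d^2/2,\qquad(m_H(y)-m')^2\ge(m_H(y)-m)^2+d^2.$$

Since $1\le f/f'\le2$, the function $g$ of Lemma 2 obeys

$$\int g\,dH_y\ge f_H(y)\,(d^2-d^2/2)\ge fd^2/4.\tag{7}$$

Let $q$ be the sum of $\Pi(H)f_H(y)/\bar f$ over the witnesses. The weights $\Pi(H)f_H(y)/\bar f$ are the conditional law of $G$ given $y$ alone. Thus $q$ is an upper tail probability evaluated at a draw from that law, and

$$\mathrm P(G\text{ is typical},\ q\le x)\le x\qquad(x>0).\tag{8}$$

To check this, fix $y$. Among the typical priors with $q\le x$, take one with the smallest mean. All of those priors are witnesses for it, so their total weight is at most $x$.

Now draw $H_1,\dots,H_J\sim\Pi$ and fair coins $\sigma_1,\dots,\sigma_J\in\{0,1\}$, independently of each other and of everything else. Set

$$Z=2^j\bar G+\sum_{i=1}^J\sigma_iH_i.$$

Its mass is at most $2J$. Condition on values of $(G,G',y)$ in $A_{j,d}$. Each $H_i$ is a witness with some probability $p$, where $q/(2J)\le p\le2^{-j}$. So a witness appears with probability at least $1-e^{-q/2}\ge q/4$.

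Condition also on the index $I$ of the first witness. We have $f_{H_I}(y)\le2s$. If there are other indices, then $j\ge1$ and $p\le1/2$, so each other $f_{H_i}(y)$ has conditional mean at most $2\bar f$. The sum $\sum_if_{H_i}(y)$ therefore has conditional mean at most $4s$, and it is at most $8s$ with probability at least $1/2$.

Together with (5), this gives probability at least $q/16$ that a witness appears and $(B+Z)_y$ has mass in $[s,15s]$ for every choice of the coins. Lemma 2(b) then gives

$$\Big|\int g\,d(B+Z)_y\Big|\le Cf\Delta(Z).$$

By (7), flipping $\sigma_I$ changes the integral by at least $fd^2/4$. So $\Delta(Z)\ge cd^2$ for at least half of the choices of coins. We have shown that

$$\mathrm E\big(\Delta(Z)^2\mid G,G',y\big)\ge c\,q\,d^4\qquad\text{on }A_{j,d}.$$

Lemma 3, applied conditionally on $Z$, yields $\mathrm E[q;A_{j,d}]\le C\delta^2/d^4$. Combining this with (8),

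$$\mathrm P(A_{j,d})\le\inf_{x>0}\Big(x+\frac{C\delta^2}{xd^4}\Big)\le\frac{C\delta}{d^2}.$$

The case $m'-m\ge d$ is the same, with witnesses required to have $m_H(y)\le m$. Sum over levels, and use Markov's inequality for $|v-v_0(y)|>d^2/4$. This gives

$$\mathrm P\big(f'\le f\le2f',\ G\text{ has level in }\mathcal J,\ |m-m'|\ge d\big)\le\frac{C\big(\delta\log T+\mathrm E|v-v_0(y)|\big)}{d^2}.$$

Integrate with respect to $d^2$ over $[1/T,1]$. The range $d^2<1/T$ contributes at most $1/T$. Adding (6) proves (3). ∎

### A.5 Proof of Theorem 4

The next lemma covers the model of Section 5.2, and also that of Section 5.1, which has the single interval $[0,1]$.

**Lemma 4.** *There are constants $c,C>0$ depending only on $k$ such that, for $n\ge1$ and $a\in[0,1]$,*

$$R_k(n)\le Cn^{-a}\sum_i\sum_{j\ge0}w_i^{2k}(j+1)\,\tau_{ij}\,\tau_{i,j+k}^{-a}.\tag{9}$$

*Also, whenever $n\tau_{i,j+k}\le1/2$,*

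$$R_k(n)\ge c\,w_i^{2k}(\tau_{ij}-\tau_{i,j+1})\,32^{-j}.\tag{10}$$

*Proof.* Put each item's clicks and non-clicks in random order. Given $\theta$ and $N$, they become independent Bernoulli$(u)$ trials.

Fix an outcome $(i,j,z)$ of positive probability, and let $\pi=\int_{I_i}\binom jzu^z(1-u)^{j-z}\,dG$. Select the items in $I_i$ that have $N\ge j+k$ and exactly $z$ clicks in their first $j$ trials. Their number $M$ is $\mathrm{Binomial}(n,\pi\tau_{i,j+k})$. For $l\le k$, the indicator that a selected item's next $l$ trials are all clicks has mean $\mathrm E(u^l\mid i,j,z)$.

Average these indicators, using $0$ if $M=0$, and convert to the $k$th cumulant of $\theta$. The mean squared error is at most

$$Cw_i^{2k}\,\mathrm E\frac1{M+1}\le Cw_i^{2k}\min\Big(1,\frac1{n\pi\tau_{i,j+k}}\Big)\le Cw_i^{2k}(n\pi\tau_{i,j+k})^{-a}.$$

The outcome has probability at most $\pi\tau_{ij}$, and $\pi^{1-a}\le1$. Summing over outcomes proves (9).

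For (10), put $d=j+k$, and let $P_d$ be the Legendre polynomial, which is bounded by $1$ on $[-1,1]$. Take the two priors on $I_i$ under which $u$ has densities $1\pm P_d(2u-1)$. The moments of $u$ below order $d$ are those of the uniform distribution. The moments of order $d$ differ by

$$\xi=\frac{2(d!)^2}{(2d+1)!}\ge\frac{2\cdot4^{-d}}{2d+1}.$$

The marginals agree on $N<d$, so the two laws of the sample are within $n\tau_{id}\le1/2$ in total variation.

The outcome $(i,j,j)$ has probability $(\tau_{ij}-\tau_{i,j+1})/(j+1)$ under both priors. At this outcome, the $l$th posterior moment of $u$ is $(j+1)\mathrm Eu^{j+l}$. These moments agree for $l<k$, so the $k$th posterior cumulants of $\theta$ differ by $w_i^k(j+1)\xi$. By Le Cam's two point bound, under one of the priors any estimator has mean squared error at this outcome of at least $w_i^{2k}(j+1)^2\xi^2/8$. Since $\xi^2\ge c\,32^{-j}$, this proves (10). ∎

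To prove Theorem 4, call its limit inferior $\gamma_k$. If $0\le a<a'<\gamma_k$, then $\tau_{j+k}\ge\tau_j^{1/a'}$ for large $j$. The terms in (9) are then at most $(j+1)\tau_j^{1-a/a'}$, which is summable. Hence $\alpha_k\ge\gamma_k$.

If $\gamma_k=1$, we are done. Otherwise, let $j\to\infty$ along a sequence that attains the limit inferior. Then $\tau_{j+k}/\tau_j\to0$, so some $l\in[j,j+k)$ has $\mathrm P(N=l)\ge\tau_j/(2k)$. Apply (10) at $l$ with $n=\lfloor1/(2\tau_{j+k})\rfloor$. Our tail assumption gives $j=o(\log n)$, so

$$R_k(n)\ge c\,\tau_j32^{-j}=n^{-\gamma_k+o(1)}.\qquad∎$$

### A.6 Proof of Theorem 1

If $R_1(n)\to0$, then $r_2\to0$ in Theorem 2, and letting $L\to\infty$ gives $R_2(n)\to0$. For the reverse implication, let $n\to\infty$ and then $T\to\infty$ in Theorem 3. This proves (a). Part (b) follows from Theorem 2 and from Theorem 3 with $T=n$.

Now let $(\alpha,\beta)$ be a target pair satisfying (b). The pair $(1,1)$ is given by Theorem 4 with $\tau_j=2^{-j^2}$, so assume $\alpha<1$. Put

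$$s=\max(\beta-\alpha,0),\qquad x=\beta-2s,\qquad x'=\alpha-s.$$

Then $0\le x\le x'<1$, and $x<x'$ exactly when $\beta<\alpha$.

In the model of Section 5.2, take $w_i$ proportional to $i^{-2}2^{-si/2}$. For each $i$, list in increasing order, without repeats, the numbers $xi$, $x'i$, $i$ and all perfect squares outside $(xi,i)$. Call the list $0=b_0<b_1<\cdots$, and set $\tau_{ij}=2^{-b_j}$. Note that $j\le\sqrt{b_j}+3$.

Call a step from $b_j$ to $b_{j+1}$ *long* if it lies in $[xi,i]$. There are at most two long steps, and they are consecutive. Every other step increases $\sqrt{b_j}$ by at most $1$.

**Lower bounds.** Given a large $n$, take $i=\lceil\log_2(2n)\rceil$. Choose $j$ with $b_j=x'i$ for $k=1$, and with $b_j=xi$ for $k=2$. In both cases $b_{j+k}\ge i$, $j=O(\sqrt i)$ and $\tau_{i,j+1}\le\tau_{ij}/2$. So (10) gives

$$R_1(n)\ge n^{-(s+x')-o(1)}=n^{-\alpha-o(1)},\qquad R_2(n)\ge n^{-(2s+x)-o(1)}=n^{-\beta-o(1)}.$$

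**Upper bounds.** It suffices to show that the sum in (9) is finite for $k=1$, $0<a<\alpha$, and for $k=2$, $0<a<\beta$.

If no step between $b_j$ and $b_{j+k}$ is long, the term is at most

$$w_i^{2k}\big(\sqrt{b_j}+4\big)\,2^{-b_j+a(\sqrt{b_j}+k)^2}.$$

Since $a<1$ and at most three of the $b_j$ are not squares, these terms sum over $j$ to at most $Cw_i^{2k}$, with $C$ independent of $i$. Their total is finite.

At most three terms remain for each $i$, and they have $j=O(\sqrt i)$.

- For $k=2$, they have $b_j\ge xi-O(\sqrt i)$ and $b_{j+2}\le i+O(\sqrt i)$. Each is at most $2^{-(\beta-a)i+O(\sqrt i)}$.
- For $k=1$, the step from $x'i$ to $i$ contributes at most $2^{-(\alpha-a)i+O(\sqrt i)}$.
- For $k=1$ and $\beta<\alpha$, the step from $xi$ to $x'i$ contributes at most $2^{-(\beta-a\alpha)i+O(\sqrt i)}$. Here $\beta\ge\alpha^2>a\alpha$.

Each bound is summable in $i$, so the model has the required exponents. ∎
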